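# Identification of Blackwell Optimal Policies with Few Revisions

Claude

*Autonomous unpublished manuscript*

**Abstract**

A learner who commits to a single policy can identify Blackwell optimality only where it collapses to bias optimality. We determine what is gained when the recommendation may be revised $R$ times, for Gaussian rewards, a generative model and arbitrarily high confidence. On every open set of finite MDPs where $R$ revisions suffice, Blackwell optimality collapses to optimality of order $R$, and this order cannot be lowered. On a strongly connected deterministic MDP with $n$ states and $m$ arcs, handling all reward vectors takes exactly $m-n$ revisions for gain optimality, and exactly $m$ minus the period of the graph for Blackwell optimality. We give the exact number for every order in between. Randomization lowers the expected number to at most $n\ln(m/n)$ for the gain, but on graphs without parallel arcs it saves at most a factor of two at every higher order. With unknown positive transition probabilities, the gain still takes $m-n$ revisions, whereas the bias takes $(1-o(1))mn$ as the numbers of states and of actions per state grow.

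## 1 INTRODUCTION

Blackwell optimality (Blackwell, 1962) is the last of a sequence of criteria that starts with gain optimality (order $-1$) and bias optimality (order $0$). Each order breaks ties left by the previous one (Veinott, 1969). Noisy samples never confirm a tie, and this makes the higher orders hard to learn.

Boone and Gaujal (2023) made this obstruction precise for deterministic MDPs (DMDPs). Identification with fixed confidence is possible on the open set $\mathcal H$ of models with a unique optimal cycle and a unique bias optimal policy, and on no larger open set. On $\mathcal H$, all orders $k\ge0$ coincide. Boone and Tuynman (2025) extended this to communicating MDPs. They also showed that every order can be learned in the limit, on every model, if the recommendation may change indefinitely.

Neither result distinguishes the bias from the orders above it. This paper studies the range between them: the learner may withdraw its recommendation, but only $R$ times. If each recommended policy is deployed, $R$ is the number of redeployments. The case $R=0$ is the problem of Boone and Gaujal.

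**Our contributions.** Rewards are Gaussian throughout, and exact counts refer to learners that achieve arbitrarily high confidence.

- We describe the largest open set on which $R$ revisions suffice (Theorem 1). For Blackwell optimality, we show that the hierarchy collapses to order $R$ on this set, and that this is sharp (Theorem 2).
- For every known transition kernel and every order, we find the exact number of revisions needed to handle all reward vectors (Theorem 3). On a strongly connected DMDP, this number is a concave function of the order that rises from $m-n$ to $m-\operatorname{per}(\mathcal G)$.
- On strongly connected DMDPs without parallel arcs, randomization saves at most a factor of two from the bias upward (Theorem 4). On the complete graph, the gain takes at most $n\ln n$ expected revisions and the bias at least $n^2-n$.
- With an unknown positive kernel, passing from the gain to the bias multiplies the number of revisions by $(1-o(1))n$, as $n$ and $m/n$ grow (Theorem 5).

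**Related Work.** The closest results are the two above. Boone and Tuynman do not bound the number of revisions, and our lower bounds on its expectation apply to every algorithm that is consistent in their sense.

Counting mind changes goes back to Putnam (1965). Luo and Schulte (2006) characterize their number in language learning by iterated accumulation points. Dembo and Peres (1994) and Genin and Kelly (2017) give topological criteria for statistical learning in the limit. Kelly and Mayo-Wilson (2010) force a consistent method to retract by following a chain of ever smaller perturbations. Theorem 1 and Lemma 3 adapt these ideas to a problem with several correct answers. The random ordering that we use for the gain is also classical; see Freivalds et al. (1991) for logarithmic bounds of this kind. What is new here is the analysis of the Blackwell hierarchy in Theorems 2 to 5.

On the MDP side we use the Laurent expansion of Veinott (1969). We also compare policies that differ at one state, a classical device recently used by Allamigeon et al. (2026) to bound Blackwell thresholds. Work on low switching cost, such as Bai et al. (2019), counts changes of the exploration policy under a regret constraint, which is a different quantity.

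## 2 BLACKWELL OPTIMALITY AND CLASSES OF MDPS

We fix a set $\mathcal S$ of $n$ states and a set $\mathcal Z$ of $m$ state-action pairs. The set of deterministic stationary policies is $\Pi$. A *model* $M=(P,r)$ consists of a transition kernel and a vector of mean rewards. Sampling a pair $z$ returns a state drawn from the row $P(z)$ and an independent reward $\mathcal N(r(z),\sigma^2)$, where $\sigma>0$ is known.

The learner knows that $M$ lies in a class $\mathcal M=\mathcal P\times\mathbb R^m$, where $\mathcal P$ is a set of kernels. Topological terms refer to the Euclidean topology on $\mathcal M$. When the kernel is fixed, we identify $M$ with $r$.

### 2.1 Orders of optimality

The discounted value $v^\pi_\beta(r)=(I-\beta P_\pi)^{-1}r_\pi$ is a rational function of $\beta$. A policy is *Blackwell optimal* if it maximizes the value at every state for all $\beta<1$ close to $1$. Such a policy exists, and we write $v^*_\beta$ for its value. Let $\operatorname{ord}u$ be the order of vanishing of a rational function $u$ at $\beta=1$, with $\operatorname{ord}0=\infty$. For a vector, take the minimum over coordinates.

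**Definition 1.** For $k\in\{-1,0,1,\dots,\infty\}$, the set of *$k$-optimal* policies is
$$\Pi_k^*(M):=\{\pi:\operatorname{ord}(v^*_\beta-v_\beta^\pi)\ge k+1\}.$$

The orders $-1$, $0$ and $\infty$ are gain, bias and Blackwell optimality. Moreover $\Pi^*_k=\Pi^*_\infty$ for $k\ge n$ (Puterman, 1994, Chapter 10), so proofs may assume that $k$ is finite.

Expand
$$\sum_{x}v^\pi_\beta(r)(x)=\sum_{j\ge-1}f_j^\pi(r)(1-\beta)^j .$$
For a fixed kernel, each $f_j^\pi$ is linear in $r$. Since $v^*_\beta-v^\pi_\beta\ge0$ for $\beta$ near $1$, summing over states does not change its order. Therefore
$$\Pi_j^*=\operatorname*{argmax}_{\pi\in\Pi^*_{j-1}}f_j^\pi(r),\qquad \Pi^*_{-2}:=\Pi. \tag{1}$$

The following standard identity moves a comparison from one order to the order below. For $h\in\mathbb R^n$, we write $Ph$ for the reward vector $z\mapsto P(z)h$.

**Proposition 1.** *If $P_\pi g=g$ and $r_\pi=g+h-P_\pi h$, then*
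$$v_\beta^\pi(r)=\frac{g}{1-\beta}+h+(1-\beta)\,v_\beta^\pi(-Ph).$$

*Proof.* Write $r_\pi=g+(I-\beta P_\pi)h-(1-\beta)P_\pi h$ and apply $(I-\beta P_\pi)^{-1}$. □

The hypothesis holds when $g$ and $h$ are the gain and bias of $\pi$. In that case $\pi$ has zero gain for the reward $-Ph$, because the bias has stationary mean zero on every recurrent class.

### 2.2 Deterministic MDPs

A deterministic kernel is a directed multigraph $\mathcal G$ whose arcs are the pairs $z$. The head of $z$ is $s(z)$, so that $Ph=h\circ s$. *All graphs below are strongly connected and known to the learner.* The period $\operatorname{per}(\mathcal G)$ is the greatest common divisor of the cycle lengths.

Every simple cycle is the only terminal cycle of some policy. A policy is gain optimal exactly when all its terminal cycles have maximal mean reward.

## 3 POLICY IDENTIFICATION WITH REVISIONS

Fix an order $k$. At each time $t$, an algorithm samples a pair of its choice and displays $\pi_t\in\Pi\cup\{\bot\}$, where $\bot$ means no recommendation and $\pi_0=\bot$. Both choices may depend on the observations so far and on a random seed. A *revision* is a time $t$ with $\bot\ne\pi_{t-1}\ne\pi_t$. Let $\nu_t$ count the revisions up to time $t$, and let $\nu:=\sup_t\nu_t$.

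**Definition 2.** An algorithm is *$(\delta,R)$-probably correct*, or $(\delta,R)$-PC, on $M$ if
$$\mathbb P^M\{\nu\le R\text{ and }\pi_t\in\Pi_k^*(M)\text{ for all large }t\}\ge1-\delta .$$
The *revision number* $R_k$ is the least $R$ such that, for every $\delta>0$, some algorithm is $(\delta,R)$-PC on all of $\mathcal M$.

For $R=0$, stopping at the first recommendation gives the $\delta$-PC algorithms of Boone and Gaujal (2023).

### 3.1 The depth of a model

**Definition 3.** Let $\mathcal X_k^0:=\mathcal M$. A model $M$ belongs to $\mathcal X_k^{j+1}$ if, for every policy $\pi$, every neighborhood of $M$ contains some $M'\in\mathcal X_k^j$ with $\pi\notin\Pi_k^*(M')$.

These sets are closed and decrease with $j$. The *depth* of $M$ is $\sup\{j:M\in\mathcal X^j_k\}$. The models of depth at most $R$ form the open set
$$\mathcal H_k^R:=\mathcal M\setminus\mathcal X_k^{R+1}.$$
Depth zero means that one policy is optimal throughout a neighborhood. For DMDPs, $\mathcal H^0_\infty$ is the set $\mathcal H$ of Boone and Gaujal.

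**Theorem 1.** *Let $R\ge0$.*

*(i) If $\delta\le(2|\Pi|)^{-R-2}$ and an algorithm is $(\delta,R)$-PC on an open set $\mathcal D$, then $\mathcal D\subseteq\mathcal H_k^R$.*

*(ii) For every $\delta>0$, Algorithm 1 is $(\delta,R)$-PC on $\mathcal H_k^R$.*

*In particular, $R_k$ is the largest depth of a model in $\mathcal M$.*

Algorithm 1 samples the pairs in turn. Hoeffding's inequality and a union bound give confidence boxes $\mathcal B_t$ for $(P,r)$ whose diameters tend to zero, with $\mathbb P^M\{\forall t,\ M\in\mathcal B_t\}\ge1-\delta$. We intersect each box with its predecessors, so the boxes are nested. We also give them rational corners, so every function of them is measurable.

> **Algorithm 1** One recommendation per depth.
>
> **Require:** an order $k$, a budget $R$ and a confidence parameter $\delta$.
>
> For $t=1,2,\dots$:
> 1. Sample the next pair, update $\mathcal B_t$ and set $\pi_t\leftarrow\pi_{t-1}$.
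> 2. Let $j_t$ be the largest $j\le R$ such that $\mathcal B_t$ meets $\mathcal X_k^j$. If there is none, skip step 3.
> 3. If nothing has been recommended at level $j_t$, and some policy is $k$-optimal on all of $\mathcal B_t\cap\mathcal X_k^{j_t}$, set $\pi_t$ to that policy.

*Sketch of the proof.* On a model of depth $j+1$, wait until some recommendation is likely. Then move to a model of depth at least $j$ on which it is wrong, close enough that the observations so far have almost the same law. Iterating gives (i). Algorithm 1 recommends at most once per level, and its last level is the depth of $M$. The full proof is in Appendix A. □

### 3.2 The orders within reach of $R$ revisions

**Theorem 2.** *Let $\mathcal P$ be any set of kernels, and let $k\ge R\ge0$. Then $\mathcal H_k^R=\mathcal H_\infty^R$, and $\Pi_R^*(M)=\Pi_\infty^*(M)$ for every $M$ in this set.*

*Sketch of the proof.* Suppose that a tie is broken above order $R$. We locate such a tie between two policies that differ at one state, and penalize all the pairs that they do not use. Proposition 1 then gives perturbations that decide between the two policies at each of the orders $R,R-1,\dots,0$. Each one can overturn the previous one, so the depth exceeds $R$. See Appendix B. □

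The impossibility principle of Boone and Gaujal is thus the case $R=0$ of the following one.

> *With $R$ revisions, identification reaches order $R$ and no further.*

**Example 1 (Order $R$ is reached).** Join a state $x$ to a state $y$ by two internally disjoint paths of length $R+1$. Add a loop at $y$ and an arc from $y$ to $x$. Consider the open set of rewards for which the loop is the unique optimal cycle.

Exactly two policies are gain optimal there. Their values differ only at $x$, by a polynomial
$$D(\beta)=\sum_{i=0}^Rc_i(1-\beta)^i,$$
where the $c_i$ are independent linear forms in $r$. By induction, $\mathcal X_k^j=\{c_0=\dots=c_{j-1}=0\}$ on this open set for $j\le\min(k,R)+1$, and the next set is empty.

The choice $D=(1-\beta)^R$ gives a model of $\mathcal H_\infty^R$ with $\Pi^*_{R-1}\neq\Pi^*_R$. The choice $D=0$ gives a model of $\mathcal H_{R-1}^R\setminus\mathcal H_R^R$. Both assertions of Theorem 2 are therefore sharp.

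## 4 THE NUMBER OF REVISIONS

We now ask for correctness on the whole class, including all models with ties.

### 4.1 The exact value for a known kernel

Let $\mathcal L_k:=\{r:\Pi_k^*(r)=\Pi\}$ be the set of reward vectors for which all policies tie up to order $k$. By (1), it is a linear subspace. Let $d_k:=R_k-R_{k-1}$ be the price of order $k$, with $R_{-2}:=0$.

**Theorem 3.** *If $\mathcal P$ consists of a single kernel, then for every order $k$,*
$$R_k=m-\dim\mathcal L_k .$$
*For a strongly connected DMDP, moreover,*
$$R_{-1}=m-n,\qquad R_\infty=m-\operatorname{per}(\mathcal G),\qquad d_{-1}\ge d_0\ge d_1\ge\cdots$$

*Sketch of the proof.* On $\mathcal L_{j-1}$, order $j$ is a linear program over a polytope. The adversary starts from $r=0$ and works from the highest order down. At each order it repeatedly moves to a facet that avoids the current recommendation, gaining one revision per dimension. Conversely, each revision breaks an independent linear tie. See Appendix C. □

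On a DMDP, the orders therefore have strictly increasing revision numbers until they reach that of Blackwell optimality.

**Example 2.** Let $\mathcal G$ consist of two cycles of coprime lengths that share one state. Then $R_{-1}=1$ and $R_\infty=n$. Since the increments are nonincreasing integers, $R_k=\min(k+2,n)$. Although there are only two policies, a learner of Blackwell optimality can be made to switch between them $n$ times.

**Example 3 (Every profile occurs).** Arrange junction states in a ring, and join junction $i$ to the next by two internally disjoint paths of length $\ell_i$. Let $L=\sum_i\ell_i$. Switching paths at junction $i$ changes the value at each state by a power of $\beta$ times $D_i(\beta)/(1-\beta^L)$. The $D_i$ are independent, arbitrary polynomials of degree less than $\ell_i$.

Hence $r\in\mathcal L_k$ if and only if $\operatorname{ord}D_i\ge k+2$ for all $i$, and $R_k=\sum_i\min(k+2,\ell_i)$. This gives $d_k=\#\{i:\ell_i\ge k+2\}$. Every nonzero, nonincreasing, eventually zero sequence of integers has this form.

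**Remark 1.** Correctness outside $\mathcal H$ is compatible with stopping on $\mathcal H$. Run Algorithm 1 with $k=\infty$ and $R=R_\infty$ at the times that are perfect squares. At the other times, run the LSTS algorithm of Boone and Gaujal, and adopt its answer if it halts. Give each of them confidence parameter $\delta/2$.

When both confidence sequences are valid, LSTS halts only on $\mathcal H$, with the unique optimal policy. If Algorithm 1 has already used all its revisions, it has reached level $0$ and displays that same policy. The combination is thus $(\delta,R_\infty)$-PC everywhere. It halts after $\tau+O(\sqrt\tau)$ samples whenever LSTS halts after $\tau$.

### 4.2 Expected number of revisions

Theorem 1(i) needs a very small $\delta$, because a randomized learner may make long chains of revisions unlikely. We now consider a fixed $\delta$.

Call an algorithm *$\delta$-consistent* if $\liminf_t\mathbb P^M\{\pi_t\in\Pi^*_k(M)\}\ge1-\delta$ for all $M\in\mathcal M$. Define
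$$\bar R_k:=\lim_{\delta\to0}\ \inf_{\delta\text{-consistent}}\ \sup_{M\in\mathcal M}\mathbb E^M[\nu].$$
Algorithm 1 never exceeds its budget, so $\bar R_k\le R_k$.

**Theorem 4.** *For a strongly connected DMDP, $\bar R_{-1}\le n\ln(m/n)$. If $\mathcal G$ has no parallel arcs and $k\ge0$, then every $\delta$-consistent algorithm satisfies*
$$\sup_M\mathbb E^M[\nu]\ge(1-2\delta)(R_k-d_0).$$
*Consequently, $\bar R_k\ge\max\{m-n,\ R_k/2,\ R_k-n+1\}$.*

*Sketch of the proof.* For the gain, the learner keeps a random policy among those that may still be optimal. At higher orders, the adversary first uses order $j+1$ to dictate how ties at order $j$ must be broken. It then knows which facet the learner's answer avoids. See Appendix D. □

**Example 4.** On the complete directed graph with loops, $\bar R_{-1}\le n\ln n$. In contrast, $n^2-n\le\bar R_k\le n^2-1$ for every $k\ge0$.

### 4.3 Unknown transitions

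With a known kernel, Theorem 3 gives $R_k\le m-1$ at every order, since constant rewards lie in $\mathcal L_k$. This fails for unknown kernels, even when every policy is ergodic.

**Theorem 5.** *Let there be $n\ge3$ states with $A\ge3$ actions each, and let $\mathcal P$ be the set of kernels with positive entries. Then $R_{-1}=n(A-1)$ and $\bar R_{-1}\le n\ln A$. For every $k\ge0$,*
$$(n-1)(n-2)(A-2)\le R_k\le n^2A,\qquad \bar R_k\ge\tfrac12\lfloor A/3\rfloor(n-1)(n-2).$$

*Sketch of the proof.* Ties in the gain are broken by comparing transition rows against a vector $u$. By making one action at a time slightly worse in gain, the adversary moves $u$ through $n-2$ linearly independent vectors. For each of them, the same actions are tied again in the bias and can be eliminated again. The upper bound is the dimension of $\mathcal M$. See Appendix E. □

## 5 PERSPECTIVES

Our bounds count revisions over an unbounded run. The hard models depend on the algorithm and may have extremely small gaps, and we make no claim about the running time of Algorithm 1.

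Two questions seem natural. The first is whether the depth of a given DMDP can be computed in polynomial time. The second is the exact value of $\bar R_k$ for $k\ge0$, which Theorem 4 determines within a factor of two on graphs without parallel arcs.

## References

Allamigeon, X., Gaubert, S., Grand-Clément, J., and Katz, R. (2026). Sharper bounds on the thresholds for sensitive and Blackwell optimality. arXiv:2610.10295.

Bai, Y., Xie, T., Jiang, N., and Wang, Y.-X. (2019). Provably efficient Q-learning with low switching cost. In *NeurIPS*.

Blackwell, D. (1962). Discrete dynamic programming. *Annals of Mathematical Statistics*, 33.

Bochnak, J., Coste, M., and Roy, M.-F. (1998). *Real Algebraic Geometry*. Springer.

Boone, V. and Gaujal, B. (2023). Identification of Blackwell optimal policies for deterministic MDPs. In *AISTATS*, PMLR 206.

Boone, V. and Tuynman, A. (2025). Towards Blackwell optimality: Bellman optimality is all you can get. arXiv:2510.13476.

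Dembo, A. and Peres, Y. (1994). A topological criterion for hypothesis testing. *Annals of Statistics*, 22.

Freivalds, R., Bārzdiņš, J., and Podnieks, K. (1991). Inductive inference of recursive functions: complexity bounds. In *Baltic Computer Science*, LNCS 502.

Genin, K. and Kelly, K. T. (2017). The topology of statistical verifiability. In *TARK*. arXiv:1707.09378.

Kelly, K. T. and Mayo-Wilson, C. (2010). Causal conclusions that flip repeatedly and their justification. In *UAI*. arXiv:1203.3488.

Luo, W. and Schulte, O. (2006). Mind change efficient learning. *Information and Computation*, 204.

Puterman, M. L. (1994). *Markov Decision Processes*. Wiley.

Putnam, H. (1965). Trial and error predicates and the solution to a problem of Mostowski. *Journal of Symbolic Logic*, 30.

Veinott, A. F. (1969). Discrete dynamic programming with sensitive discount optimality criteria. *Annals of Mathematical Statistics*, 40.

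---

The appendices give the complete proofs.

**General Notations.**

| Symbol | Meaning | Defined in |
|---|---|---|
| $f_j^\pi$ | Laurent coefficient of the summed value | Section 2.1 |
| $\mathcal X_k^j$ | models of depth at least $j$ | Definition 3 |
| $\mathcal H_k^R$ | models of depth at most $R$ | Section 3.1 |
| $\mathcal L_k$ | rewards for which all policies are $k$-optimal | Section 4.1 |
| $F_j$, $V_j$ | comparison map at order $j$, and its image on $\mathcal L_{j-1}$ | Appendix C |
| $\mathcal Y_q^j$ | variant of $\mathcal X_k^j$ with $q$ alternatives per step | Appendix D |

## A APPENDIX: DEPTH AND IDENTIFICATION

For a fixed algorithm and time $t$, the law of the run up to time $t$ is continuous in $M$ for the total variation distance. Indeed, by coupling two runs, their distance is at most $t$ times the largest distance between the laws of a single sample.

**Proof of Theorem 1(i).** Suppose that $M_0\in\mathcal D\cap\mathcal X_k^{R+1}$, and let $p_i:=(2|\Pi|)^{-i-1}$. For $i=0,\dots,R+1$, we construct a model $M_i\in\mathcal D\cap\mathcal X_k^{R+1-i}$, a time $t_i$ and a policy $\pi^i$ such that
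$$\mathbb P^{M_i}(E_i)>p_i,\qquad E_i:=\{\nu_{t_i}\ge i,\ \pi_{t_i}=\pi^i\}.$$

Under $M_0$, we have $\pi_{t_0}\in\Pi$ with probability greater than $1/2$ when $t_0$ is large. The pigeonhole principle gives $\pi^0$.

Let $i\le R$. By continuity, $\mathbb P^M(E_i)>p_i$ on a neighborhood of $M_i$ contained in $\mathcal D$. By Definition 3, this neighborhood contains some $M_{i+1}\in\mathcal X_k^{R-i}$ for which $\pi^i$ is not $k$-optimal.

The algorithm is $(\delta,R)$-PC on $M_{i+1}$. So for large $t_{i+1}>t_i$,
$$\mathbb P^{M_{i+1}}\big(E_i\cap\{\pi_{t_{i+1}}\in\Pi_k^*(M_{i+1})\}\big)>p_i-\delta\ge p_i/2 .$$
On this event a further revision has occurred, and the pigeonhole principle gives $\pi^{i+1}$.

In the end, $\mathbb P^{M_{R+1}}\{\nu\ge R+1\}>p_{R+1}\ge\delta$. This contradicts $M_{R+1}\in\mathcal D$. □

**Proof of Theorem 1(ii).** The algorithm makes at most $R+1$ recommendations, so $\nu\le R$. Let $M$ have depth $j\le R$, and suppose that $M\in\mathcal B_t$ for all $t$. Then $j_t$ is nonincreasing and $j_t\ge j$.

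Since $M\notin\mathcal X^{j+1}_k$, there are an open neighborhood $U$ of $M$ and a policy that is $k$-optimal on $U\cap\mathcal X^j_k$. This neighborhood misses $\mathcal X_k^{j+1}$. Eventually $\mathcal B_t\cap\mathcal M\subseteq U$, so a recommendation is made at level $j$. It is optimal for $M$, because $M\in\mathcal B_t\cap\mathcal X_k^j$. It is the last one, because $j_t$ stays equal to $j$ afterwards. □

## B APPENDIX: COLLAPSE TO ORDER $R$

**Lemma 1.** *Let $k\ge R\ge0$. If $\Pi_R^*(M)\ne\Pi_\infty^*(M)$, then $M\in\mathcal X_k^{R+1}$.*

*Proof.* Write $M=(P,r)$. We only perturb $r$.

**Step 1: two adjacent policies.** Let
$$\Delta_\beta(x,a):=v_\beta^*(x)-r(x,a)-\beta P(x,a)v^*_\beta ,$$
which is nonnegative for $\beta$ near $1$. For every policy, $v^*_\beta-v^\pi_\beta=(I-\beta P_\pi)^{-1}\Delta_\beta(\cdot,\pi(\cdot))$. Column $x$ of this inverse is nonnegative. It has order $-1$ if $x$ is recurrent for $\pi$, and order $0$ otherwise. Hence
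$$\operatorname{ord}(v^*_\beta-v^\pi_\beta)=\min_x\big[\operatorname{ord}\Delta_\beta(x,\pi(x))-\mathbf 1\{x\text{ is recurrent for }\pi\}\big]. \tag{2}$$

Take $\pi\in\Pi_R^*\setminus\Pi_\infty^*$. Call a state $x$ *bad* if $\Delta_\beta(x,\pi(x))$ is not identically zero. There is at least one bad state. Let $\pi^*$ agree with $\pi$ at the other states, and with some Blackwell optimal policy at the bad states. By (2), $\pi^*$ is Blackwell optimal.

We choose a bad state $x$, and let $\pi'$ be $\pi^*$ with its action at $x$ replaced by $\pi(x)$.

- If some bad state is recurrent for $\pi$, let $x$ be such a state. Then $\operatorname{ord}\Delta_\beta(x,\pi(x))\ge R+2$ by (2).
- Otherwise, take a path of positive probability under $\pi$ from a bad state to a recurrent class of $\pi$. Let $x$ be the last bad state on it. The policies $\pi'$ and $\pi$ agree on the path from $x$ onward and on that class, so $x$ is transient for $\pi'$. Also, $\operatorname{ord}\Delta_\beta(x,\pi(x))\ge R+1$.

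In both cases, (2) gives
$$R+1\le j:=\operatorname{ord}(v_\beta^{\pi^*}-v_\beta^{\pi'})<\infty .$$

**Step 2: lowering the order.** Suppose that, for some reward vector, the values of $\pi^*$ and $\pi'$ differ by a function of order at least $1$. The two policies then have the same gain and the same bias $h$. By Proposition 1, replacing the reward by $-Ph$ divides the difference of their values by $1-\beta$. It also gives both policies zero gain.

For $0\le l\le R$, apply this operation $j-l\ge1$ times to $r$, and call the result $w_l$. Under $w_l$, both policies have zero gain. Moreover, $f_i^{\pi^*}(w_l)-f_i^{\pi'}(w_l)$ is zero for $i<l$ and nonzero for $i=l$.

**Step 3: removing the other policies.** Obtain $r'$ from $r$ by subtracting $\epsilon>0$ on every pair used by neither $\pi^*$ nor $\pi'$. The values of these two policies do not change. Every other policy loses at least $\epsilon$ at some state, and no value increases. So $\Pi_0^*(r')=\{\pi^*,\pi'\}$.

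A gain optimal policy for $r'$ uses no penalized pair at a recurrent state. On each of its recurrent classes, it therefore agrees with $\pi^*$ or with $\pi'$. Hence it has zero gain under every $w_l$.

It follows that $\Pi^*_{-1}(r'+w)=\Pi^*_{-1}(r')$ for all small $w\in\operatorname{span}(w_0,\dots,w_R)$. By (1) and continuity, this span contains an open ball $U$ around $0$ such that
$$\Pi_k^*(r'+w)\subseteq\Pi_0^*(r'+w)\subseteq\{\pi^*,\pi'\}\qquad(w\in U). \tag{3}$$

**Step 4: counting.** We show by induction on $i=0,\dots,R+1$ that $r'+w\in\mathcal X_k^i$ for every $w\in U\cap\operatorname{span}(w_i,\dots,w_R)$. The case $i=0$ is trivial.

Let $i\le R$ and $w\in U\cap\operatorname{span}(w_{i+1},\dots,w_R)$. At $r'+w$, the two policies have the same coefficients up to order $i$. For small $\eta>0$, both vectors $r'+w\pm\eta w_i$ lie in $\mathcal X_k^i$ by induction. One sign excludes $\pi^*$ from $\Pi_i^*\supseteq\Pi_k^*$, and the other excludes $\pi'$. All remaining policies are excluded by (3). Thus $r'+w\in\mathcal X_k^{i+1}$.

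For $i=R+1$ we obtain $r'\in\mathcal X_k^{R+1}$. This set is closed, so letting $\epsilon\to0$ concludes the proof. □

**Proof of Theorem 2.** Let $k,k'\ge R$. By Lemma 1, $\Pi_R^*=\Pi_\infty^*$ on $\mathcal H_k^R$, so $\Pi^*_k=\Pi^*_{k'}$ there. The depths of the points of an open set depend only on the sets of optimal policies within that open set. Therefore $\mathcal H_k^R\subseteq\mathcal H_{k'}^R$. Exchanging $k$ and $k'$ gives equality. □

## C APPENDIX: THE EXACT NUMBER OF REVISIONS

This appendix proves Theorem 3. The kernel is fixed and $k$ is finite. Fix a reference policy $\pi^\circ$ and define
$$F_j(r):=\big(f_j^\pi(r)-f_j^{\pi^\circ}(r)\big)_{\pi\in\Pi},\qquad V_j:=F_j(\mathcal L_{j-1})\subseteq\mathbb R^\Pi,$$
where $\mathcal L_{-2}:=\mathbb R^m$. By (1), $\mathcal L_j=\mathcal L_{j-1}\cap\ker F_j$. Therefore
$$\sum_{j=-1}^k\dim V_j=m-\dim\mathcal L_k, \tag{4}$$
and
$$\Pi_j^*(r)=\operatorname*{argmax}_\Pi F_j(r)\qquad\text{for }r\in\mathcal L_{j-1}. \tag{5}$$

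### C.1 The upper bound

The signs of the linear forms $f_j^\pi-f_j^{\pi'}$, for $j\le k$, determine $\Pi^*_k$. Let $c(r)$ be the rank of the family of those forms that vanish at $r$. We show by induction that $c\ge i$ on $\mathcal X_k^i$.

Let $r\in\mathcal X_k^{i+1}$ and $\pi\in\Pi_k^*(r)$. Choose $r'\in\mathcal X_k^i$ with $\pi\notin\Pi_k^*(r')$, so close to $r$ that every form that is nonzero at $r$ keeps its sign. Then every form that vanishes at $r'$ vanishes at $r$. Since the optimal sets differ, some form vanishes at $r$ and not at $r'$. Hence $c(r)\ge c(r')+1\ge i+1$.

Every depth is thus at most $c(0)=m-\dim\mathcal L_k$.

### C.2 The lower bound

Let $V$ be a subspace of $\mathbb R^\Pi$. Each policy defines a point $u\mapsto u(\pi)$ of the dual of $V$. Two policies are *$V$-equivalent* if they define the same point. For nonempty $B\subseteq\Pi$, let $\dim_VB$ be the affine dimension of its set of points. If $V\subseteq V_j$, then $V$ contains no nonzero constant vector, so $\dim_V\Pi=\dim V$.

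**Lemma 2.** *Let $\dim_VB\ge1$ and $\pi\in\Pi$. There is $u\in V$ such that $B':=\operatorname{argmax}_Bu$ satisfies $\dim_VB'=\dim_VB-1$ and contains no policy that is $V$-equivalent to $\pi$.*

*Proof.* The points of $B$ span a polytope of positive dimension, whose facets have no common point. Choose a facet that misses the point of $\pi$, and let $u$ expose it. □

We claim that for $-1\le j\le k$, every $r\in\mathcal L_{j-1}$ has depth at least
$$\dim_{V_j}\Pi_j^*(r)+\sum_{i<j}\dim V_i .$$
We use induction on $j$, and then on the first term.

Suppose that the first term is zero. For $j=-1$ there is nothing to prove. For $j\ge0$, we have $\Pi^*_{j-1}(r)=\Pi$, and the claim for $j-1$ gives the bound.

Otherwise, let $\pi$ be any policy. Apply Lemma 2 to $V_j$ and $B=\Pi_j^*(r)$, and write $u=F_j(w)$ with $w\in\mathcal L_{j-1}$. By (5), $\Pi_j^*(r+\epsilon w)=B'$ for all small $\epsilon>0$. So $\pi$ is not $k$-optimal for $r+\epsilon w$, and the first term has dropped by exactly one. Definition 3 completes the induction.

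Take $r=0$ and $j=k$. By (4), the depth of $0$ is at least $m-\dim\mathcal L_k$. Theorem 1 now gives $R_k=m-\dim\mathcal L_k$, and hence $d_j=\dim V_j$.

### C.3 Deterministic MDPs

**Gain.** We have $r\in\mathcal L_{-1}$ exactly when all cycles have the same mean $g$. By strong connectivity, this means that there is $\phi\in\mathbb R^n$ with
$$r(z)=g+\phi(x)-\phi(y)\qquad\text{for every arc }z:x\to y. \tag{6}$$
The vector $r$ determines $g$, and it determines $\phi$ up to a constant. So $\dim\mathcal L_{-1}=n$.

**Concavity.** For $r$ as in (6), Proposition 1 applies to every policy with $h=\phi$. It gives $F_j(r)=F_{j-1}(-\phi\circ s)$ for all $j\ge0$. In particular, $r\in\mathcal L_{j-1}$ implies $-\phi\circ s\in\mathcal L_{j-2}$. Therefore
$$V_j\subseteq V_{j-1}\quad(j\ge0),\qquad V_0=\{F_{-1}(\psi\circ s):\psi\in\mathbb R^n\}. \tag{7}$$
So the $d_j$ are nonincreasing.

**Blackwell optimality.** Let $r\in\mathcal L_\infty$. All policies have the same value as a power series in $\beta$. Hence the sequence $\varrho(x)$ of mean rewards collected from $x$ does not depend on the policy.

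Every arc $z:x\to y$ is used by some policy, so $\varrho(x)=(r(z),\varrho(y))$. Following a walk of length $\ell$ thus shifts the sequence by $\ell$ places. For a fixed state $x_0$, the length of every closed walk through $x_0$ is then a period of $\varrho(x_0)$. So is the greatest common divisor of these lengths, which is $\operatorname{per}(\mathcal G)$.

It follows that $r(z)$ depends only on the cyclic class of the tail of $z$. Conversely, every such $r$ gives the same reward sequence to all policies. Thus $\dim\mathcal L_\infty=\operatorname{per}(\mathcal G)$, which completes the proof of Theorem 3. □

## D APPENDIX: RANDOMIZED ALGORITHMS

### D.1 The upper bound for the gain

Suppose that the gain of every policy is continuous on $\mathcal M$. This holds for a known kernel and for the class of positive kernels. Each set $\{M:\pi\in\Pi^*_{-1}(M)\}$ is then closed.

Say that $\pi$ *survives* at time $t$ if this set meets $\mathcal B_t$. Draw a uniform ordering of $\Pi$, independently of the samples, and display the first surviving policy. If none survives, keep the previous display. When all boxes contain $M$, the set of survivors decreases to $\Pi^*_{-1}(M)$ in finite time. So the algorithm is $\delta$-consistent.

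Condition on the samples. When the number of survivors drops from $a$ to $b\ge1$, the first survivor changes with probability $(a-b)/a\le\ln(a/b)$. Summing gives
$$\mathbb E[\nu]\le\ln|\Pi|\le n\ln(m/n).$$

### D.2 A general lower bound

Fix $k$ and an integer $q\ge1$. Let $\mathcal Y_q^0:=\mathcal M$. Let $\mathcal Y_q^{j+1}$ be the closure of the set of models $M$ with the following property: every neighborhood of $M$ contains $M_1,\dots,M_q\in\mathcal Y_q^j$, not necessarily distinct, such that
$$\Pi_k^*(M)\cap\Pi_k^*(M_1)\cap\dots\cap\Pi_k^*(M_q)=\varnothing. \tag{8}$$

**Lemma 3.** *We have $\mathcal Y_q^j\subseteq\mathcal X_k^j$. If $\mathcal Y_q^j\ne\varnothing$, then every $\delta$-consistent algorithm satisfies $\sup_M\mathbb E^M[\nu]\ge j(1/q-2\delta)$.*

*Proof.* We prove the inclusion by induction. A model $M$ with the above property lies in the closed set $\mathcal X_k^j$. By (8), every policy fails to be optimal for one of $M,M_1,\dots,M_q$. So $M\in\mathcal X_k^{j+1}$, and this set is closed.

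For the second assertion, let $\lambda:=1/q-2\delta$ and suppose that $K:=\sup_M\mathbb E^M[\nu]$ is finite. We show by induction that $\mathbb E^M[\nu]\le K-j\lambda$ on $\mathcal Y_q^j$. The function $\mathbb E^M[\nu]=\sup_t\mathbb E^M[\nu_t]$ is lower semicontinuous, so this inequality passes to closures.

Let $M$ have the above property, and let $\eta>0$. Choose $t$ such that
$$\mathbb E^M[\nu_t]\ge\mathbb E^M[\nu]-\eta,\qquad\mathbb P^M\{\pi_t\in\Pi_k^*(M)\}\ge1-\delta-\eta .$$
Take the $M_i$ so close to $M$ that $\mathbb E[\nu_t]$, and the probability of every event concerning $\pi_t$, change by at most $\eta$. By (8), some $i$ satisfies
$$\mathbb P^{M_i}\{\pi_t\in\Pi\setminus\Pi_k^*(M_i)\}\ge1/q-\delta-2\eta .$$
By consistency on $M_i$, a revision then occurs after time $t$ with probability at least $\lambda-2\eta$. Hence
$$K-j\lambda\ge\mathbb E^{M_i}[\nu]\ge\mathbb E^M[\nu]+\lambda-4\eta .$$
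Letting $\eta\to0$ completes the induction. Since $\nu\ge0$, we get $K\ge j\lambda$. □

### D.3 Proof of Theorem 4

Let $\mathcal G$ have no parallel arcs, and let $k\ge0$ be finite. Put $W_{-1}:=V_{-1}$, and $W_j:=V_{j+1}$ for $j\ge0$. By (7), $W_j\subseteq V_j$.

Call $y\in\mathbb R^\Pi$ *$j$-decisive* if, for every $u\in V_j$, the maximizers of $y$ on $\operatorname{argmax}_\Pi u$ are all $W_j$-equivalent.

**Lemma 4.** *The $j$-decisive vectors form an open subset of $\mathbb R^\Pi$ that contains a dense subset of $V_{j+1}$.*

*Proof.* There are finitely many sets $\operatorname{argmax}_\Pi u$. On each of them, a small change of $y$ can only shrink the set of maximizers. This gives openness.

Let $j\ge0$. Outside finitely many proper subspaces of $W_j=V_{j+1}$, a vector takes different values on inequivalent policies. Such a vector is decisive.

Let $j=-1$. Take $y=F_{-1}(\psi\circ s)$, where distinct nonempty sets of states have distinct averages of $\psi$. By (7), these vectors are dense in $V_0$.

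Let $u=F_{-1}(r)$. For small $\epsilon>0$, the maximizers of $y$ on $\operatorname{argmax}_\Pi u$ are the gain optimal policies of $r':=r+\epsilon\,\psi\circ s$. The optimal simple cycles of $r'$ all have the same average of $\psi$, so they have the same set of states.

Suppose that there are two such cycles, $C\ne C'$. As there are no parallel arcs, they have at least two states, and some arc $x\to x'$ of $C'$ does not lead to the successor $x^+$ of $x$ on $C$. Together with the part of $C$ from $x'$ to $x$, this arc forms a simple cycle $C''$ that misses $x^+$.

The vector $\mathbf 1_C+\mathbf 1_{C'}-\mathbf 1_{C''}$ is a nonnegative integer circulation, hence a sum of cycles. After subtracting the optimal gain from $r'$, every cycle has nonpositive weight, while $C$ and $C'$ have weight zero. So $C''$ has weight zero and is optimal. This is a contradiction, since $C''$ has a different set of states.

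The optimal cycle of $r'$ is therefore unique. It is the only terminal cycle of every gain optimal policy, so these policies are $V_{-1}$-equivalent. □

We claim the following for $-1\le j\le k-1$. If $r\in\mathcal L_{j-1}$ and $F_{j+1}(r)$ is $j$-decisive, then $r\in\mathcal Y_1^N$, where
$$N=\dim_{W_j}\Pi_j^*(r)+\sum_{i<j}\dim W_i .$$
We again use induction on $j$, and then on the first term.

Suppose that the first term is positive. By (1), (5) and decisiveness, the set $\Pi_k^*(r)\subseteq\Pi^*_{j+1}(r)$ lies in a single $W_j$-equivalence class. Apply Lemma 2 to $W_j$, to $B=\Pi_j^*(r)$ and to a policy of that class. Write $u=F_j(w)$ with $w\in\mathcal L_{j-1}$.

For small $\epsilon>0$, we have $\Pi^*_j(r+\epsilon w)=B'$, which is disjoint from $\Pi^*_k(r)$. By openness, $F_{j+1}(r+\epsilon w)$ is still decisive. So $r+\epsilon w\in\mathcal Y_1^{N-1}$ by induction, and $r\in\mathcal Y_1^N$.

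Suppose now that the first term is zero. The case $j=-1$ is trivial, so let $j\ge0$. The map $F_j:\mathcal L_{j-1}\to V_j$ is linear and onto, hence open. By Lemma 4, there are vectors $r'\in\mathcal L_{j-1}$ arbitrarily close to $r$ for which $F_j(r')$ is $(j-1)$-decisive. They satisfy $\Pi^*_{j-1}(r')=\Pi$, so the claim for $j-1$ puts them in $\mathcal Y_1^N$. This set is closed, so it contains $r$. The claim follows.

Finally, choose $r\in\mathcal L_{k-1}$ such that $F_k(r)$ is $(k-1)$-decisive. The claim with $j=k-1$ gives $r\in\mathcal Y_1^N$ for
$$N=d_{-1}+\sum_{i=1}^kd_i=R_k-d_0 .$$
Lemma 3 with $q=1$ gives the stated lower bound. Its three consequences follow from $N\ge d_{-1}=m-n$, from $d_0\le d_{-1}$, and from $d_0=n-\dim\mathcal L_0\le n-1$. □

## E APPENDIX: UNKNOWN TRANSITIONS

This appendix proves Theorem 5. The bound on $\bar R_{-1}$ was shown in Appendix D.1.

### E.1 The gain

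Under a positive kernel, all states are recurrent for all policies. The gain optimal policies are those that choose an action with zero Bellman gap at every state, so they form a product set. Let $c(M)$ be the number of pairs that they use, minus $n$.

By continuity of the gain, $\Pi^*_{-1}(M')\subseteq\Pi_{-1}^*(M)$ for $M'$ near $M$. A strict inclusion lowers $c$. As in Appendix C.1, we get $c\ge j$ on $\mathcal X_{-1}^j$, so $R_{-1}\le m-n$.

For the uniform kernel, $\mathcal L_{-1}$ consists of the rewards that depend only on the state. Theorem 3, applied to this subclass, gives $R_{-1}\ge m-n$.

### E.2 The upper bound at every order

The sets $\{M:\pi\in\Pi_k^*(M)\}$ and $\mathcal X_k^j$ are first-order definable over the reals, hence semialgebraic. Let
$$T_\pi:=\{M\in\mathcal X_k^j:\pi\notin\Pi_k^*(M)\}.$$
If $M\in\mathcal X_k^{j+1}$ and $\pi\in\Pi_k^*(M)$, then $M\in\overline{T_\pi}\setminus T_\pi$.

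Every nonempty semialgebraic set $T$ satisfies $\dim(\overline T\setminus T)<\dim T$ (Bochnak et al., 1998, Section 2.8). So the dimension of $\mathcal X_k^j$ decreases strictly until the set is empty. Thus
$$R_k\le\dim\mathcal M=m(n-1)+m=n^2A .$$

### E.3 The lower bounds

Let $k\ge0$. Fix $q$ with $2\le q\le A-1$, and let $J:=\lfloor A/(q+1)\rfloor$. We show that
$$\mathcal Y_q^N\ne\varnothing\qquad\text{for }N=J(n-2)(n-1)(q-1). \tag{9}$$
By Lemma 3 and Theorem 1, the choice $q=A-1$ then gives the bound on $R_k$. By Lemma 3, the choice $q=2$ gives the bound on $\bar R_k$.

**Rewards.** Number the states $1,\dots,n$ and let $\psi:=e_{n-1}$. We only use rewards of the form
$$r(x,a)=P(x,a)\psi-\psi(x)-c(x,a),\qquad c\ge0 .$$
A pair is *live* if $c=0$ on it, and every state will have a live action.

Let $\mu_\pi>0$ be the stationary law of $\pi$. The gain of $\pi$ is $-\mu_\pi c_\pi$, so the gain optimal policies are those that use only live pairs. Such a policy has bias $(\mu_\pi\psi)\mathbf 1-\psi$. The bias optimal policies are therefore the live policies that maximize $\mu_\pi\psi$.

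**Transitions.** Let $\kappa:=1/(2nA)$ and $\alpha_i:=(\kappa/2)^i$. For $y<n$, let $\xi_y:=(e_y-e_n)^\top$. For $1\le b\le J$ and $1\le x\le n-2$, define the row vectors
$$p^b:=\tfrac1n\mathbf 1^\top-b\kappa\,\xi_{n-1},\qquad \ell^x:=\alpha_x\xi_{n-1}-\kappa\sum_{y<x}\xi_y .$$
Both $p^b$ and $p^b+\ell^x$ are positive probability vectors.

For each *stage* $b$, reserve $q$ actions at every state, called *clones*, with nominal row $p^b$. At every state $x\le n-2$, also reserve one action, called the *leader*, with nominal row $p^b+\ell^x$. Unreserved actions have uniform rows and $c=1$.

For $1\le i\le n-2$, a model is in *phase $(b,i)$* if its live pairs are exactly the following:

- all actions of the stages after $b$, with their nominal rows;
- the leaders of stage $b$ at the states $x\ge i$, with their nominal rows;
- all clones $z$ of stage $b$, with rows $p^b-\sum_{y\le i}\theta_{z,y}\xi_y$, where $\theta_{z,y}\ge0$.

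A clone of stage $b$ is *intact* if $\theta_{z,i}=0$. We also require an intact clone at every state.

**Bias optimal policies in phase $(b,i)$.** Let $u:=e_{n-1}+\alpha_ie_i$ and $\gamma:=p^bu$. We have $\xi_{n-1}u=1$, and $\xi_yu=\alpha_i\mathbf 1\{y=i\}$ for $y\le n-2$. The live pairs thus have the following scores.

| Live pair $z$ | $P(z)u-\gamma$ |
|---|---|
| clone of stage $b$ | $-\theta_{z,i}\,\alpha_i$ |
| leader of stage $b$ at state $i$ | $\alpha_i$ |
| leader of stage $b$ at a state $x>i$ | $\alpha_x-\kappa\alpha_i<0$ |
| action of a later stage | at most $-\kappa+\alpha_1<0$ |

Hence every live pair satisfies
$$\psi(x)+P(x,a)u\le\gamma+u(x).$$
Equality holds exactly for the stage-$b$ leader at state $i$, and for the intact clones at the other states.

Averaging with respect to $\mu_\pi$ shows that every live policy has $\mu_\pi\psi\le\gamma$, with equality if and only if it uses only these pairs. So the bias optimal policies are those that use that leader at state $i$ and an intact clone at every other state.

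**Perturbations.** Let $M$ be in phase $(b,i)$.

1. Suppose that a state $x\ne i$ has at least two intact clones. For each intact clone $z$ at $x$, obtain $M_z$ by setting $\theta_{z,i}=\epsilon$. There are at most $q$ such models. For small $\epsilon>0$, they are close to $M$ and remain in phase $(b,i)$, with one fewer intact clone. A bias optimal policy of $M$ uses one of these clones $z$, and so is not bias optimal for $M_z$. Since $\Pi_k^*\subseteq\Pi_0^*$, condition (8) holds.

2. Suppose that there is no such state. If $i<n-2$, set $c=\epsilon$ on the stage-$b$ leader at state $i$, which gives a model in phase $(b,i+1)$. If $i=n-2$ and $b<J$, set $c=\epsilon$ on all live actions of stage $b$, which gives a model in phase $(b+1,1)$. In both cases all clones of the current stage are intact in the new phase, and the new model tends to $M$ as $\epsilon\to0$.

Order the phases lexicographically. Let $\iota(x)$ be the number of intact clones at $x$, and let $\Lambda$ be the number of phases after $(b,i)$. We claim that $M\in\mathcal Y_q^{N(M)}$, where
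$$N(M)=\sum_{x\ne i}\big(\iota(x)-1\big)+\Lambda(n-1)(q-1).$$
Use induction on $\Lambda$, and then on the sum. The case $N(M)=0$ is trivial. The first perturbation lowers $N(M)$ by one and satisfies (8). The second preserves $N(M)$ and lowers $\Lambda$, and the sets $\mathcal Y_q^j$ are closed. This proves the claim.

There are $J(n-2)$ phases. The model in phase $(1,1)$ with all clones intact therefore gives (9), which completes the proof of Theorem 5. □
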